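\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MTL}{\mathrm{MTL}_\infty}
\newcommand{\IMTL}{\mathrm{IMTL}_\infty}
\newcommand{\nn}{\mathord{\sim}}
\newcommand{\val}[1]{\|#1\|}
\newcommand{\ck}{\omega_1^{\mathrm{CK}}}
\newcommand{\Link}{\mathrm{Link}}

\title{Lower bounds for intuitionistic and G\"odel\\ metric interval temporal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an intuitionistic version of the logic $\MTL$ of Baratella and Masini, whose temporal operators range over nonsingular intervals of a dense time flow. We prove that provability in its infinitary sequent calculus is $\Pi^1_1$-complete, already for formulas built from one letter by implication and the temporal operators, and that the least proof heights of these formulas are cofinal in $\ck$. Then we show that, over rational or real time, the temporal logic of a class of rooted Kripke frames is decidable if the frames have bounded finite size, and is not recursively enumerable otherwise. The $[0,1]$-valued G\"odel version is $\Pi^1_1$-complete over rational time.
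\end{abstract}

\section{Introduction}

A temporal logic over dense time that can refer to an exact delay is usually highly undecidable \cite{ah}. The standard remedy, due to Alur, Feder and Henzinger \cite{afh}, is to allow nonsingular intervals only. The resulting Metric Interval Temporal Logic is decidable over the reals, even when propositions may vary arbitrarily \cite{hr}.

Baratella and Masini adopt this restriction in their logic $\MTL$ \cite{bm06} and in its two-dimensional extension $\MTL^2$ \cite{bm20}. They give labelled sequent calculi with an infinitary rule, and prove completeness and partial cut-elimination. At the end of \cite{bm20} they raise the issues of mechanization and decidability, and they propose to study an intuitionistic version, together with a lambda-calculus typed by its formulas.

In this paper we show how far one can go in that direction. The exclusion of singular intervals secures decidability as long as the number of truth values is bounded, and no further. More precisely, over rational or real time, the temporal logic of a class of rooted Kripke frames is decidable if the frames have bounded finite size. Otherwise it is not recursively enumerable, and it is $\Pi^1_1$-hard if one of the frames is infinite. The lower bounds hold over every time flow of \cite{bm20} and for piecewise constant valuations. They need one propositional letter and no connective other than implication.

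On the deductive side, we impose the usual intuitionistic restriction on the calculus of $\MTL$. We show that provability of the same simple formulas is $\Pi^1_1$-complete, that no recursive ordinal bounds the heights of their proofs, and that provability remains undecidable without the infinitary rule. Arbitrary cuts are allowed throughout.

The closest earlier results that we know of are positive. Over discrete time, G\"odel temporal logic is PSPACE-complete and has a complete finitary calculus \cite{adfm}. The authors of \cite{adfm} suggest looking for a continuous-time analogue; by our results, a metric one has no complete finitary calculus. Intuitionistic linear temporal logic over expanding posets is decidable \cite{bbdf}. For dense time, de S\'a, Toninho and Pfenning \cite{stp} prove cut-elimination for a different intuitionistic metric system, about which we make no claim.

Our construction starts from a simple observation. The value of $\Box_{[k,k+1]}p$ at time $x$ is the infimum of $p$ on $[x+k,x+k+1]$. If $p$ is nondecreasing there, this is the value of $p$ at exactly $x+k$. A nondecreasing two-valued signal changes at most once, but with many truth values it can hold a long table. We use truth values as names for numbers, keep their successor table in such signals, and copy it forward in time.

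Three ingredients are borrowed. The simulation of recurrent counter machines by copying one unit of time comes from Alur and Henzinger \cite{ah}. Equality of truth values was used to code relations in monadic first-order G\"odel logics by Baaz, Ciabattoni and Ferm\"uller \cite{bcf}. Classical reasoning is recovered by letting a fixed formula act as falsity, as in Friedman's translation \cite{fr}.

In Section~\ref{sem} we give the syntax and the semantics, and in Section~\ref{cal} the calculus.

In Section~\ref{fin} we prove decidability for finite frames.

In Section~\ref{main} we construct the formula of a counter machine and derive the lower bounds and the classification.

\section{Syntax and semantics}\label{sem}

\subsection{Syntax}

\emph{Formulas} are built from propositional letters by $\land,\lor,\to,\neg$ and the operators $\Box_I$. Here $I$ is an open, closed or half-open interval with endpoints $m<n$, where $m\in\omega$ and $n\in\omega\cup\{\infty\}$. We abbreviate $\Box_{[0,1]}$ to $\Box$ and $\Box_{[0,\infty[}$ to $\Box_\infty$. A formula is \emph{simple} if it is built from the single letter $p$ by $\to$ and the operators $\Box_I$.

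\emph{Terms} are built from variables and a constant $c$ by a unary symbol $f$. \emph{Relational formulas} are the first-order formulas of $\{<,f,c\}$ with equality, together with the disjunctions $\bigvee_{n\in\omega}(t<f^n(c))$ and their universal closures. We write $t\le u$ for $t<u\lor t=u$. A \emph{labelled formula} is an expression $t:\alpha$, with $t$ a term and $\alpha$ a formula. In a \emph{sequent} $\Gamma\vdash\Delta$, both sides are finite lists of relational and labelled formulas.

\subsection{Semantics}

As in \cite{bm20}, a \emph{flow} is a dense linear order $(M,<)$ with least element $0$ and a strictly increasing map $g:M\to M$ such that $x<g(x)$ for all $x$ and $\{g^n(0):n\in\omega\}$ is cofinal. For $n\in\omega$ we write $x+n$ for $g^n(x)$, and $n$ for $g^n(0)$. Thus $x+[m,n]$ is the interval $[x+m,x+n]$, and likewise for the other intervals. The flows $\mathbf Q$ and $\mathbf R$ are the nonnegative rationals $\mathbb Q^+$ and the nonnegative reals $\mathbb R^+$, with translation by one.

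\begin{remark}
It is stated in \cite[Section 5.2]{bm20} that every countable flow is isomorphic to $\mathbf Q$. This requires $g$ to be onto $[g(0),\infty[$. That condition fails for the map on $\mathbb Q^+$ that adds $1$ to the points below $1$ and adds $2$ to the others. We therefore distinguish $\mathbf Q$ from the class of all flows, and we do not assume that $g$ is onto.
\end{remark}

Let $H$ be a complete Heyting algebra with bounds $\bot$ and $\top$. An \emph{$H$-model} over a flow assigns to each letter $p$ a function $\val p:M\to H$. The connectives are evaluated pointwise, and
\[
\val{\Box_I\alpha}(x)=\bigwedge_{y\in x+I}\val\alpha(y).
\]
A formula \emph{holds} in the model if its value at $0$ is $\top$. We speak of a \emph{step model} if, for each letter $p$, every bounded interval can be cut at finitely many points so that $\val p$ is constant strictly between consecutive cuts.

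The two-element algebra gives the classical semantics, and the chain $[0,1]$ gives the G\"odel semantics. A \emph{rooted frame} is a poset $W$ with a least element. Its models are the $H$-models for the algebra $H$ of upward closed subsets of $W$; these are Kripke models with the same flow at every world. The \emph{logic} of a class of frames, or of algebras, over a class of flows is the set of formulas that hold in all the corresponding models.

Let $1\le N\le\omega$. An \emph{$N$-ladder} in $H$ is an element $s\ne\top$ together with an increasing or decreasing sequence $(a_k)$, indexed by the natural numbers $k\le N$, such that
\[
(a_j\to a_k)\land(a_k\to a_j)\le s\qquad\text{whenever }j\ne k.
\]

\begin{lemma}\label{ladder}
The algebra of a rooted frame with at least $N$ points has an $N$-ladder, for $1\le N\le\omega$. An infinite complete chain has an $N$-ladder for each finite $N$, and $[0,1]$ has an $\omega$-ladder.
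\end{lemma}

\begin{proof}
Let $s$ be the frame $W$ without its root. Every upward closed set other than $W$ is contained in $s$, so every strictly monotone sequence is a ladder. The final segments of a linear extension of $W$ form a chain of at least $|W|+1$ upward closed sets, and an infinite chain contains a strictly monotone $\omega$-sequence. In a complete chain, every strictly monotone sequence bounded above by some $s<\top$ is a ladder.
\end{proof}

\section{Sequent calculus}\label{cal}

No intuitionistic calculus is specified in \cite{bm20}. We take the one-dimensional calculus and apply Maehara's restriction (see \cite{tak}), which leaves all the axioms as they are. We call the result $\IMTL$.

\subsection*{Axioms}

We have the identity axioms, the axioms for equality, and all instances of
\begin{gather*}
x<x\vdash\ ;\qquad x<y,\ y<z\vdash x<z;\qquad \vdash x<y,\ x=y,\ y<x;\\
\vdash c<x,\ c=x;\qquad x<y\vdash\exists z\,(x<z\land z<y);\\
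\vdash x<f(x);\qquad x<y\vdash f(x)<f(y);\qquad \vdash\textstyle\bigvee_{n\in\omega}(x<f^n(c)).
\end{gather*}
The last one is the \emph{cofinality axiom}.

\subsection*{Rules}

We have the structural rules, cut, the first-order rules for relational formulas, and the propositional rules under a fixed label. The right rules for $\to$, $\neg$, $\forall$ and $\Box_I$ may have no side formulas in the succedent. The temporal rules for a closed interval are
\[
\frac{\Gamma,\ f^m(t)\le x,\ x\le f^n(t)\vdash x:\alpha}{\Gamma\vdash t:\Box_{[m,n]}\alpha}
\quad(x\text{ not free in }\Gamma,t),
\]
\[
\frac{\Gamma\vdash f^m(t)\le u,\Delta\qquad \Gamma\vdash u\le f^n(t),\Delta\qquad \Gamma,\ u:\alpha\vdash\Delta}{\Gamma,\ t:\Box_{[m,n]}\alpha\vdash\Delta}.
\]
At an open endpoint $\le$ becomes $<$, and for $n=\infty$ the upper bound is omitted. The infinitary disjunction is introduced on the right from any disjunct, and on the left by the \emph{$\omega$-rule}
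\[
\frac{\{\Gamma,\ t<f^n(c)\vdash\Delta\}_{n\in\omega}}{\Gamma,\ \bigvee_{n\in\omega}(t<f^n(c))\vdash\Delta}.
\]
Proofs are well-founded trees, and a proof is finite exactly when it does not use the $\omega$-rule. A formula $\alpha$ is \emph{provable} if $\vdash c:\alpha$ is.

Given a model and an assignment to the variables, let $t:\alpha$ have the value of $\alpha$ at the point denoted by $t$, and let each relational formula have its classical value, $\top$ or $\bot$. By induction on proofs, the meet of the antecedent of a provable sequent is below the join of its succedent. Hence provable formulas hold in all models. We shall not need a converse.

The following facts have finite proofs and will be used without comment: $\le$ is reflexive and transitive, $c\le t$, $t\le f(t)$, $f$ preserves $\le$, and $\vdash t<u,\ u\le t$.

\section{Finitely many truth values}\label{fin}

This section supplies the upper bound against which our lower bounds are measured. For $\mathbf R$, the classical case is due to Hirshfeld and Rabinovich \cite{hr}. We follow their strategy of eliminating the metric, in a form that also covers the other flows.

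\begin{proposition}\label{dec}
Let $\mathcal F$ be $\{\mathbf Q\}$, $\{\mathbf R\}$ or the class of all flows. Given a finite rooted frame $W$ and a formula $\varphi$, one can decide whether $\varphi$ belongs to the logic of $W$ over $\mathcal F$.
\end{proposition}

\begin{proof}
Take a new letter $p_w$ for each letter $p$ and each $w\in W$. Put
\[
p^w=\bigwedge_{v\ge w}p_v,\qquad(\alpha\to\beta)^w=\bigwedge_{v\ge w}(\alpha^v\to\beta^v),\qquad(\neg\alpha)^w=\bigwedge_{v\ge w}\neg\alpha^v,
\]
and let $(\cdot)^w$ commute with $\land$, $\lor$ and $\Box_I$. The translation at the root reduces the problem to the classical case. If $\mathcal F$ is the class of all flows, we may pass to a countable elementary substructure of a countermodel. So in each case the underlying order $M$ may be taken to be $\mathbb Q^+$ or $\mathbb R^+$.

Consider a classical model. Its \emph{blocks} are the intervals $J_k=[g^k(0),g^{k+1}(0)[$. Let $T_\alpha$ be the truth set of a subformula $\alpha$ of $\varphi$, and let $K\ge1$ bound the finite endpoints in $\varphi$. For $r\in\{<,\le,>,\ge\}$ and $j<K$ put
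\begin{align}
T^0_{\alpha,r}&=\{x:\ y\in T_\alpha\text{ for all $y$ in the block of $x$ with }y\mathrel r x\},\label{t0}\\
T^{j+1}_{\alpha,r}&=g^{-1}(T^j_{\alpha,r}).\label{tj}
\end{align}
Each of these sets meets each block in an initial segment if $r\in\{<,\le\}$, and in a final segment otherwise. Since $m<n$, a point $x\in J_k$ satisfies $\Box_{[m,n]}\alpha$ if and only if
\[
x\in T^m_{\alpha,\ge}\cap T^n_{\alpha,\le}\quad\text{and}\quad J_l\subseteq T_\alpha\ \text{ for }k+m<l<k+n.
\]
Open endpoints use the strict relations, and for $n=\infty$ the set $T^n_{\alpha,\le}$ is omitted.

Now treat all these sets, and the set $P$ of left endpoints of blocks, as unknown subsets of $M$. Require that $P$ contain $0$, be unbounded, and be finite in each bounded interval. Require also (\ref{t0}), the segment conditions, the truth clauses for the connectives and the boxes, and $0\notin T_\varphi$. Such sets come from a countermodel exactly when (\ref{tj}) holds for some $g$ that embeds each $J_k$ into $J_{k+1}$, sending minimum to minimum. We express this last condition without $g$.

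Let $\kappa(x)$ list the bits ``$x\in T^{j+1}_{\alpha,r}$'' and let $\lambda(x)$ list the bits ``$x\in T^j_{\alpha,r}$'', for all $\alpha$, $r$ and $j<K$. In both lists, complement the bits with $r\in\{<,\le\}$. Then (\ref{tj}) says that $\lambda\circ g=\kappa$. Both colourings are coordinatewise nondecreasing on each block. So their fibres in a block are convex and are ordered as their colours are, and $g$ can be chosen fibre by fibre.

For the class of all flows, recall that every countable linear order embeds into every nontrivial rational interval. Hence $g$ exists if and only if, for each $k$, we have $\kappa(\min J_k)=\lambda(\min J_{k+1})$, and each colour taken at least once (twice) by $\kappa$ on $J_k$ is taken at least once (twice) by $\lambda$ on $J_{k+1}$.

The flow is isomorphic to $\mathbf Q$, respectively $\mathbf R$, exactly when $g$ maps each block onto the next: an isomorphism between the first blocks then extends along $g$. Such a $g$ exists if and only if corresponding fibres are isomorphic. This means that they agree on being empty, being a singleton, having a minimum and having a maximum.

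We have obtained a monadic sentence about $(M,<)$. For $\mathbb Q^+$ its truth is decidable by Rabin's theorem \cite{rab}. For $\mathbb R^+$, the finiteness condition on $P$ says that $P$ has no accumulation point, so all the conditions are first-order. Satisfiability of first-order sentences with unary predicates over the real order is decidable \cite{bg}.
\end{proof}

\section{Counter machine construction and lower bounds}\label{main}

A \emph{machine} $\mathcal A$ has finitely many states, an initial state $q_0$, and finitely many transitions $(q,o,r)$ from a state $q$ to a state $r$. The operation $o$ is one of $\mathrm{inc}_i$, $\mathrm{dec}_i$, $\mathrm{zero}_i$, where $i\in\{1,2\}$ names a counter. The operation $\mathrm{dec}_i$ requires the counter to be positive, and $\mathrm{zero}_i$ requires it to be zero. A \emph{run} is a sequence of configurations $(q_n,m^1_n,m^2_n)$ that starts at $(q_0,0,0)$ and follows the transitions. It is \emph{recurrent} if it visits $q_0$ infinitely often.

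We use two known facts. The existence of a recurrent run is $\Sigma^1_1$-hard \cite{ah}. The halting problem for deterministic machines is $\Sigma^0_1$-complete \cite{min}.

\subsection{The formula of a machine}

Fix $\mathcal A$. We need the names
\[
F,\quad Z,\quad C_1,\quad C_2,\quad U,\quad V,\quad A_q\ \ (q\text{ a state}).
\]
Number them from $1$ to $e$, and let the $j$-th name stand for the formula $\Box_{[5j,5j+1]}p$. One step of the machine will take $d=5(e+1)$ units of time. The formula $Z$ will hold the name of zero, $C_1$ and $C_2$ the counters, and $U$ and $V$ the two columns of the successor table. Put
\[
G=\Box_{[0,4]}p,\qquad S=\Box_\infty(G\to F).
\]
Thus $G$ will mark the beginning of a step, and $S$ will act as falsity.

If $X=\Box_I\alpha$, let $X^{+k}$ be the result of adding $k$ to both endpoints of $I$, and let $X'=X^{+d}$. We work with finite lists of formulas, and a list written inside another list is concatenated with it. Let $X\approx Y$ be the list $X\to Y,\ Y\to X$. For a list $\Sigma=\alpha_1,\dots,\alpha_k$ define the formula
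\[
\nn\Sigma\ =\ \alpha_1\to(\cdots\to(\alpha_k\to S)\cdots).
\]
Put $L=\nn(U\approx V)$, which will mark the rows of the table, and $B=\nn(G,A_{q_0})$. The list $\Link(X,Y)$, which says that $Y$ names the successor of $X$, consists of
\begin{itemize}
\item[(L1)] $\nn\Box\nn(L,\ U\approx X,\ V\approx Y)$;
\item[(L2)] $\Box\nn(L,\ U\approx X,\ \nn(V\approx Y))$;
\item[(L3)] $\Box\nn(L,\ V\approx Y,\ \nn(U\approx X))$;
\item[(L4)] $\nn(Y\approx Z)$.
\end{itemize}
For a transition $\tau=(q,o,r)$ acting on counter $i$, the list $E_\tau$ consists of $A_r'$, of $C_{3-i}\approx C_{3-i}'$, and of
\[
\begin{array}{ll}
\Link(C_i,C_i')&\text{if }o=\mathrm{inc}_i,\\
\Link(C_i',C_i)&\text{if }o=\mathrm{dec}_i,\\
C_i\approx Z,\ C_i\approx C_i'&\text{if }o=\mathrm{zero}_i.
\end{array}
\]
Let $\Theta$ be the following list.
\begin{itemize}
\item[(H1)] $G'$,\quad $S'\to S$,\quad $Z\approx Z'$.
\item[(H2)] $\Box(C_i\to\Box C_i)$ and $C_i^{+1}\to C_i$, for $i=1,2$.
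\item[(H3)] $\Box\nn(L,\ \nn(U\approx U',\ V\approx V'))$.
\item[(H4)] $\nn(A_q,\ \nn E_{\tau_1},\dots,\nn E_{\tau_k})$ for each state $q$, where $\tau_1,\dots,\tau_k$ are the transitions leaving $q$.
\item[(H5)] $\nn\Box_\infty B$, and $A_q\to\Box_{[0,d[}B$ for each state $q\ne q_0$.
\end{itemize}
Finally let $\Phi$ be the list
\[
G,\quad A_{q_0},\quad C_1\approx Z,\quad C_2\approx Z,\quad \Box_\infty(G\to\theta)\ \ (\theta\in\Theta),
\]
and let $\varphi_{\mathcal A}=\nn\Phi$. Let $\varphi^-_{\mathcal A}$ be defined in the same way, with (H5) omitted. Both formulas are simple and are computable from $\mathcal A$.

\subsection{From runs to countermodels}

\begin{lemma}\label{model}
Let $H$ have an $N$-ladder, where $1\le N\le\omega$, and fix any flow. If $\mathcal A$ has an infinite run whose counters never exceed $N$, then $\varphi^-_{\mathcal A}$ fails in a step $H$-model over that flow. If the run is recurrent, so does $\varphi_{\mathcal A}$.
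\end{lemma}

\begin{proof}
Let $s,(a_k)$ be the ladder. Let $\prec$ be the order $<$ of the flow if the ladder increases, and its converse if the ladder decreases. By density choose $y_0\prec y_1\prec\cdots$ in $]0,1[$. Put $h_n=\min(n+1,N)$.

For each $n$, let $p$ have value $\top$ on $[dn,dn+4]$. For $1\le j\le e$ and $b=dn+5j$, the value of $p$ at a point $z$ of the \emph{slot} $[b,b+3]$ depends on the $j$-th name, as follows:
\[
\begin{array}{ll}
F:& s;\\
Z:& a_0;\\
C_i:& a_{m^i_n};\\
A_q:& \top\text{ if }q=q_n,\text{ and }\bot\text{ otherwise};\\
U:& a_k,\text{ where }k=|\{l<h_n:\ y_l+b\prec z\}|;\\
V:& a_k,\text{ where }k=|\{l<h_n:\ y_l+b\preceq z\}|.
\end{array}
\]
These closed intervals are separated by nonempty gaps, on which $p$ gets the value $\bot$. This defines a step model.

An interval $[x,x+4]$ that misses the gaps lies in one of the closed intervals. Since $g$ is strictly increasing, it must be some $[dn,dn+4]$. So $G$ has value $\top$ at the points $dn$ and $\bot$ elsewhere.

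For either direction of the ladder, $\val p$ is nondecreasing on each slot. Hence, for $y\in[dn,dn+2]$, the $j$-th name has value $\val p(y+5j)$ at $y$. It follows that $S$ has value $s$ everywhere, and that $Z$, $C_i$ and $A_q$ are constant on $[dn,dn+2]$. Call the points $y_l+dn$ with $l<h_n$ \emph{rows}. At such a row, $(U,V)$ has value $(a_l,a_{l+1})$. At all other points of $[dn,dn+1]$, the values of $U$ and $V$ coincide. Note also that $\val{X'}(y)=\val X(y+d)$.

Call a list \emph{true} at a point if the meet of its values is $\top$, and \emph{false} if that meet is at most $s$. If $\Sigma$ is false then $\nn\Sigma$ is true, and if $\Sigma$ is true then $\nn\Sigma$ is false. If $X$ and $Y$ have values $a_j$ and $a_k$, then $X\approx Y$ is true for $j=k$ and false for $j\ne k$. A formula $\Box_I\alpha$ is true if $\alpha$ is true throughout the relevant interval, and false if $\alpha$ is false somewhere in it. In particular, on $[dn,dn+1]$ the formula $L$ is true at the rows and false elsewhere.

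We check that $\Theta$ is true at $dn$. For (H1) and (H2) this is immediate. For (H3), if $y$ is a row then $y+d$ is a row with the same values, because $h_n\le h_{n+1}$.

For (H4), $A_q$ is false unless $q=q_n$. So it suffices that $E_\tau$ be true for the transition $\tau$ taken at step $n$. Only a list $\Link(X,Y)$ needs comment. There $X$ and $Y$ have constant values $a_l$ and $a_{l+1}$ on $[dn,dn+1]$. Moreover $l+1\le h_n$, since no counter exceeds $n+1$ up to step $n+1$. The row $y_l+dn$ gives (L1). It is the only row where $U$ has value $a_l$ and the only row where $V$ has value $a_{l+1}$, which gives (L2) and (L3). Since $l+1\ne0$, we have (L4).

The formula $B$ is false at the points $dk$ with $q_k=q_0$ and true at all other points. So (H5) is true if the run is recurrent.

Thus $\Phi$ is true at $0$, and $\nn\Phi$ has value $s\ne\top$ there.
\end{proof}

\subsection{From unprovability to runs}\label{runs}

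We now extract a run from the absence of a proof. Until the last part of the proof of Lemma~\ref{proof}, ``provable'' may be read throughout in either of two ways: as provable in $\IMTL$, or as having a finite proof. Until then (H5) is not used.

A \emph{context} is a finite list $\Gamma$ of relational and labelled formulas that includes $c:\Phi$, where a label on a list applies to each member. It \emph{yields} $\xi$ if $\Gamma\vdash\xi$ is provable, and it yields a list if it yields each member. It is \emph{consistent} if it does not yield $c:S$.

We write $\xi\equiv\zeta$ in $\Gamma$ if both $\Gamma,\xi\vdash\zeta$ and $\Gamma,\zeta\vdash\xi$ are provable. This is an equivalence relation, and it persists when $\Gamma$ is enlarged. A context yields $t:X\approx Y$ exactly when $t:X\equiv t:Y$ in it.

Put $t_n=f^{dn}(c)$. A term $u$ is \emph{bounded} in $\Gamma$ if $\Gamma$ yields $u\le t_n$ for some $n$. It is \emph{in window $n$} if $\Gamma$ yields $t_n\le u$ and $u\le f(t_n)$. A term in a window is bounded.

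\begin{lemma}\label{basic}
The following hold in every context $\Gamma$.
\begin{itemize}
\item[\rm(a)] $t:X^{+k}\equiv f^k(t):X$ for each formula $X=\Box_I\alpha$.
\item[\rm(b)] $\Gamma$ yields $t_n:\Theta$, and $t_n:Z\equiv c:Z$, for each $n$.
\item[\rm(c)] If $u$ is bounded, then $u:S\equiv c:S$.
\item[\rm(d)] If $\Gamma$ is consistent, $u$ is bounded, and $\Gamma$ yields both $u:\Sigma$ and $u:\nn(\Sigma,\nn\Sigma_1,\dots,\nn\Sigma_k)$, then $k\ge1$ and $\Gamma,u:\Sigma_j$ is consistent for some $j$.
\item[\rm(e)] If $u$ is in window $n$, then $u:C_i\equiv t_n:C_i$ and $u:C_i'\equiv t_{n+1}:C_i$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The temporal rules for the two formulas have the same relational bounds.

(b) By induction $\Gamma$ yields $t_n:G$. Indeed, $t_n:G$ and $c:\Phi$ give $t_n:\Theta$, and then (H1) and (a) give $t_{n+1}:G$. They also give $t_n:Z\equiv t_{n+1}:Z$.

(c) Since $S$ begins with $\Box_\infty$, the sequent $t\le t',\ t:S\vdash t':S$ is provable. So from $c:S$ we get $u:S$, and from $u:S$ we get some $t_n:S$. By (H1) and (a), from $t_{k+1}:S$ we get $t_k:S$. This leads back to $c:S$.

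(d) Otherwise, by (c) and the right rule for $\to$, the context $\Gamma$ yields $u:\nn\Sigma_j$ for all $j$. Then it yields $u:S$, and hence $c:S$.

(e) By (H2), $\Gamma$ yields $C_i\to\Box C_i$ at both labels $t_n$ and $u$. From $t_n:C_i$ we therefore get $u:C_i$. Since $u\le f(t_n)\le f(u)$, from $u:C_i$ we get $f(t_n):C_i$. From the latter we get $t_n:C_i$, by (a) and the second formula of (H2). The other equivalence follows by (a), because $f^d(u)$ is in window $n+1$.
\end{proof}

A \emph{position of length $n$} consists of a consistent context $\Gamma$ and a run $(q_k,m^1_k,m^2_k)_{k\le n}$ with the following property. There are a number $h\ge\max(m^1_n,m^2_n)$, labelled formulas $D_0,\dots,D_h$, where $D_0$ is $c:Z$, and terms $u_0,\dots,u_{h-1}$ in window $n$, such that:
\begin{itemize}
\item[(P1)] $\Gamma$ yields $t_k:A_{q_k}$ for $k\le n$, and $t_n:C_i\equiv D_{m^i_n}$ for $i=1,2$;
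\item[(P2)] for $l<h$, $\Gamma$ yields $u_l:L$, and $u_l:U\equiv D_l$ and $u_l:V\equiv D_{l+1}$;
\item[(P3)] for $0<l\le h$, there is no consistent extension of $\Gamma$ in which $D_l\equiv D_0$.
\end{itemize}
A position remains a position when its context is enlarged consistently.

\begin{lemma}\label{step}
Every position of length $n$ extends, in both its context and its run, to a position of length $n+1$.
\end{lemma}

\begin{proof}
The letters (a)--(e) refer to Lemma~\ref{basic}. We enlarge $\Gamma$ several times and keep its name. By (H4), (P1) and (d), we can consistently add $t_n:E_\tau$ for some transition $\tau=(q_n,o,r)$. Let $o$ act on counter $i$, and put $m=m^i_n$. By (a), the context now yields $t_{n+1}:A_r$, and $t_{n+1}:C_{3-i}\equiv t_n:C_{3-i}$. We show that $\tau$ is enabled and arrange (P1) for counter $i$.

\begin{enumerate}
\item $o=\mathrm{zero}_i$. Then $D_m\equiv t_n:C_i\equiv t_n:Z\equiv D_0$, so $m=0$ by (P3). Also $t_{n+1}:C_i\equiv t_n:C_i\equiv D_0$.

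\item $o=\mathrm{inc}_i$ and $m<h$. By (P1), (P2) and (e), $\Gamma$ yields $u_m:(L,\ U\approx C_i)$. By (L2) and (d) we can consistently add $u_m:V\approx C_i'$. Then (e) gives $t_{n+1}:C_i\equiv u_m:V\equiv D_{m+1}$.

\item $o=\mathrm{inc}_i$ and $m=h$. For a fresh variable $y$, add
\[
t_n\le y,\qquad y\le f(t_n),\qquad y:(L,\ U\approx C_i,\ V\approx C_i').
\]
The result is consistent. Otherwise it yields $y:S$ by (c). The right rules then show that the previous context yields $t_n:\Box\nn(L,U\approx C_i,V\approx C_i')$, and so is inconsistent by (L1) and (c).

Let $u_h$ be $y$, and let $D_{h+1}$ be $t_{n+1}:C_i$. Then (P2) holds for $l=h$ by (e). An extension in which $D_{h+1}\equiv D_0$ yields $t_n:C_i'\approx Z$, and is inconsistent by (L4). So (P3) holds for $l=h+1$. Replace $h$ by $h+1$.

\item $o=\mathrm{dec}_i$. Here (L4) is $\nn(C_i\approx Z)$. If $m=0$, then $\Gamma$ yields $t_n:C_i\approx Z$ and is inconsistent. So $m>0$, and $\Gamma$ yields $u_{m-1}:(L,\ V\approx C_i)$. By (L3) and (d) we can consistently add $u_{m-1}:U\approx C_i'$. Then $t_{n+1}:C_i\equiv D_{m-1}$.
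\end{enumerate}

It remains to move the table to window $n+1$. For each $l<h$ in turn, use (H3) and (d) to add $u_l:(U\approx U',\ V\approx V')$ consistently. The term $v_l=f^d(u_l)$ is in window $n+1$. By (a) we have $v_l:U\equiv u_l:U$ and $v_l:V\equiv u_l:V$. So from $v_l:U\approx V$ we get $u_l:U\approx V$, then $u_l:S$ by (P2), and then $v_l:S$ by (c). Thus $\Gamma$ yields $v_l:L$, and the terms $v_l$ satisfy (P2).
\end{proof}

\begin{lemma}\label{proof}
If $\mathcal A$ has no infinite run, then $\varphi^-_{\mathcal A}$ has a finite proof. If $\mathcal A$ has no recurrent run, then $\varphi_{\mathcal A}$ is provable in $\IMTL$.
\end{lemma}

\begin{proof}
Suppose that $\nn\Phi$ is not provable. Then the context $c:\Phi$ is consistent. With the initial configuration and $h=0$, it forms a position of length $0$. Iterating Lemma~\ref{step} gives an infinite run. With the finite reading of provability, this proves the first claim.

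For the second claim we use (H5) and the $\omega$-rule. It suffices to extend an arbitrary position of length $n$ to one of length $n'>n$ in which $q_j=q_0$ for some $n\le j<n'$. Repeating this produces a recurrent run.

Let $\Gamma$ be the context of the position. By (H5) and consistency, it does not yield $t_n:\Box_\infty B$. So, for a fresh $x$, the context $\Gamma,\ t_n\le x$ does not yield $x:B$. By the cofinality axiom, the $\omega$-rule and cut, there is a $k$ such that
\[
\Gamma,\quad t_n\le x,\quad x<f^k(c)
\]
does not yield $x:B$. In this context $x$ is bounded. Hence, by Lemma~\ref{basic}(c) and the definition of $B$, adding $x:G$ and $x:A_{q_0}$ to it gives a consistent context.

Choose $n'>n$ with $dn'\ge k$. Starting from the enlarged context, extend the position to length $n'$ by Lemma~\ref{step}. Suppose that $q_j\ne q_0$ for all $n\le j<n'$. By (P1) and (H5), the final context yields $t_j:\Box_{[0,d[}B$ for all these $j$. It also yields $t_n\le x$ and $x<t_{n'}$. Cutting with the sequents $\vdash x<t_j,\ t_j\le x$ leaves the finitely many cases $t_j\le x<t_{j+1}$, and each of them gives $x:B$. So the final context yields $x:B$, then $x:S$, and then $c:S$. This contradicts its consistency.
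\end{proof}

\subsection{Lower bounds}

Lemmas~\ref{model} and~\ref{proof} apply to everything that lies between the calculus and the semantics. In particular, the next result does not depend on our choice of $\IMTL$ rather than a stronger sound calculus.

\begin{theorem}\label{between}
Let $\Lambda$ be a set of formulas that contains every simple formula provable in $\IMTL$. Fix a flow.
\begin{enumerate}
\item[\rm(1)] Suppose that there is an algebra $H$ with an $\omega$-ladder such that $\Lambda$ holds in all step $H$-models over the flow. Then $\Lambda$ is $\Pi^1_1$-hard.
\item[\rm(2)] Suppose that, for each finite $N$, there is an algebra $H$ with an $N$-ladder such that $\Lambda$ holds in all step $H$-models over the flow. Then $\Lambda$ is $\Pi^0_1$-hard, and so is not recursively enumerable.
\end{enumerate}
In both cases the reduction produces simple formulas only.
\end{theorem}

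\begin{proof}
(1) By Lemmas~\ref{model} and~\ref{proof}, $\varphi_{\mathcal A}\in\Lambda$ if and only if $\mathcal A$ has no recurrent run.

(2) Given a deterministic machine $\mathcal D$, let $\mathcal A$ start in a new state $q_0$ and simulate $\mathcal D$. If $\mathcal D$ halts, $\mathcal A$ empties both counters and returns to $q_0$. In that case $\mathcal A$ has a recurrent run with bounded counters, so $\varphi_{\mathcal A}\notin\Lambda$. If $\mathcal D$ does not halt, $\mathcal A$ has no recurrent run, so $\varphi_{\mathcal A}\in\Lambda$.
\end{proof}

\begin{theorem}\label{calculus}
For simple formulas, the following hold.
\begin{enumerate}
\item[\rm(1)] Provability in $\IMTL$ is $\Pi^1_1$-complete.
\item[\rm(2)] The least proof heights of the provable formulas are recursive ordinals, and their supremum is $\ck$.
\item[\rm(3)] Provability without the $\omega$-rule is $\Sigma^0_1$-complete.
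\end{enumerate}
\end{theorem}

\begin{proof}
The provable sequents form the least fixed point of a positive arithmetical operator, whose stages correspond to proof heights. Such a fixed point is $\Pi^1_1$, it is the union of the stages below $\ck$, and each of those stages is hyperarithmetical (see \cite{mos}). With soundness and Theorem~\ref{between}(1), this gives (1). A recursive bound on the least heights would make the set of provable simple formulas hyperarithmetical, so (2) follows.

By soundness and Lemmas~\ref{model} and~\ref{proof}, a deterministic machine $\mathcal D$ halts if and only if $\varphi^-_{\mathcal D}$ has a finite proof. Finite proofs can be enumerated, so (3) follows.
\end{proof}

We can now state the classification.

\begin{theorem}\label{class}
Let $\mathcal K$ be a nonempty class of rooted frames, let $\mathcal F$ be a nonempty class of flows, and let $\Lambda$ be the logic of $\mathcal K$ over $\mathcal F$.
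\begin{enumerate}
\item[\rm(1)] If some frame in $\mathcal K$ is infinite, then $\Lambda$ is $\Pi^1_1$-hard.
\item[\rm(2)] If the frames in $\mathcal K$ are finite but of unbounded size, then $\Lambda$ is $\Pi^0_1$-hard.
\item[\rm(3)] If the frames in $\mathcal K$ have bounded finite size, and $\mathcal F$ is $\{\mathbf Q\}$, $\{\mathbf R\}$ or the class of all flows, then $\Lambda$ is decidable.
\end{enumerate}
The bounds {\rm(1)} and {\rm(2)} hold for simple formulas, and also when only step models are admitted.
\end{theorem}

\begin{proof}
For (1) and (2), combine soundness, Lemma~\ref{ladder} and Theorem~\ref{between}. In (3) there are finitely many frames up to isomorphism, and Proposition~\ref{dec} applies.
\end{proof}

\begin{corollary}
Over $\mathbf Q$, the logic of $[0,1]$ and the logic of all rooted frames are $\Pi^1_1$-complete, and the logic of all finite rooted frames is $\Pi^0_1$-complete. Over $\mathbf Q$ or $\mathbf R$, the logic of a complete chain is decidable if the chain is finite, and is not recursively enumerable otherwise.
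\end{corollary}

\begin{proof}
The lower bounds follow from Lemma~\ref{ladder} and Theorem~\ref{between}. A nontrivial finite chain is the algebra of a finite linear frame, so Proposition~\ref{dec} covers it. That proposition also lets us enumerate the formulas that fail on some finite frame.

A $[0,1]$-valued countermodel over $\mathbf Q$ is given by countably many reals, the values of the subformulas, subject to arithmetical conditions. A Kripke countermodel over $\mathbf Q$, viewed as a two-sorted structure, has a countable elementary substructure containing the root and all of $\mathbb Q^+$. In both cases the existence of a countermodel is therefore $\Sigma^1_1$.
\end{proof}

\section{Final remarks}

Theorem~\ref{calculus} limits the lambda-calculus envisaged in \cite{bm20}. If terms are finite and type checking is decidable, the inhabited types are recursively enumerable. They cannot then be the provable formulas of $\IMTL$. By Theorem~\ref{between}, they cannot even include the provable simple formulas while remaining sound for all finite-valued G\"odel models over $\mathbf Q$. A term calculus for the finite proofs alone has an undecidable inhabitation problem.

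The second dimension was not needed, but the lower bounds carry over to it. The argument of Section~\ref{runs} works unchanged with the internal rules of $\MTL^2$, under the same restriction, once every formula is prefixed with the external constant $C$. A countermodel can be repeated at every external instant. So Theorem~\ref{calculus} also holds for the two-dimensional sequents $\vdash C:c:\alpha$.

Further propositional axioms do not help unless they make the base logic tabular, that is, the logic of a finite algebra. Every nontabular intermediate logic is contained in one of Maksimova's three pretabular logics \cite{mak}, \cite[Chapter 12]{cz}. Each of these is valid on an infinite rooted frame: a chain, a root below an infinite antichain, or the latter with a top added. Hence, by Theorem~\ref{between}(1), adding the labelled instances of any nontabular intermediate logic to $\IMTL$ leaves provability $\Pi^1_1$-hard.

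For infinite frames and for $[0,1]$ over $\mathbf R$ we have proved hardness only, and we have not determined the exact complexity. Our formulas also use unbounded temporal operators. We leave open the complexity of the intuitionistic and G\"odel logics in which all intervals are bounded.

\end{document}
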